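# Divergence and Universality of weak-SINDy Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-SINDy builds a surrogate for an unknown system by fitting a polynomial vector field to an observed trajectory. We show that, for systems, the solution of the surrogate need not approach that trajectory as the degree increases, even with exact data, a full-rank regression and arbitrarily many test functions. (i) In dimension at least three, any smooth system with an injective trajectory has arbitrarily small perturbations whose surrogates of *all* large degrees follow, to a prescribed accuracy, a path chosen at will. For a generic system, every continuous path from the initial point is a uniform limit of surrogate solutions. (ii) For the planar system $\dot x_1=1$, $\dot x_2=e^{x_2}$, the surrogates of large odd degree $J$ match the dynamics along the trajectory to within $(C/J)^{J^2}$, yet their solutions blow up before time $2^{-J^2+O(J\log J)}$. Finally, we show that a penalty on derivatives restores convergence on the whole time interval.

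## 1. Introduction

A surrogate model of a dynamical system is built in order to be integrated, and the least one can ask is that it reproduce the trajectory from which it was learned. The SINDy method [4] and its weak formulation [17] never integrate the model. They regress the velocity on a library of functions of the state, usually polynomials, and so they control only the error in the equation.

Most of the theory treats a fixed library. Zhang and Schaeffer [23] analyze the thresholding iteration. For libraries that contain the true dynamics, Messenger and Bortz [18] study consistency under noise, Das, Dattge and Prömel [7] prove convergence of an $\ell^1$-regularized estimator, and Boullé et al. [3] prove a zero-one law for the rank of the regression matrix.

Russo and Laiu [20] considered dynamics outside the library and let the polynomial degree grow. Assuming that composition with the trajectory is a bounded operator, they reached two conclusions: the surrogate dynamics converge along the trajectory, and the surrogate solution is close to the true one. For systems, their analysis leaves the second conclusion open. The composition operator is unbounded in dimension two or more (Proposition 2.6). Moreover, their solution estimate holds only for times shorter than the reciprocal of the surrogate's Lipschitz constant, which depends on the degree.

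Unstable learned models are familiar in practice and have motivated methods that enforce boundedness [1, 16]. Algebraic relations among the states are known to obstruct identification [8, 12], and conditioning is observed to deteriorate with the degree [11]. Impossibility theorems exist for the different problem of learning Koopman spectra [6]. We know of no earlier theorem deciding whether the surrogate solutions of a fixed system converge as the degree grows.

This paper shows that they can fail to converge, and that in dimension at least three the true system places essentially no restriction on their behavior. The mechanism is as follows. When the trajectory lies very near an algebraic hypersurface $\{Q=0\}$, least squares reduces its residual by adding a large multiple of $Q$ to the model. The surrogate becomes a slow-fast system in which the data lie on a repelling sheet of the hypersurface, and its solution jumps to another sheet. We arrange for this to happen at every large degree for one analytic trajectory.

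The outcome is in the spirit of Faber's theorem on interpolation [10]. The use of successively smaller perturbations comes from divergence and universality results for Padé approximants [19, 22], and the slow-fast step is an elementary case of Tikhonov's theory [21].

Section 2 puts the SINDy-type techniques in a common form. Section 3 proves the main result, Theorem 3.9. Section 4 shows that divergence also occurs without any special construction, in the first numerical example of [20] with time reversed and included as a state. Section 5 gives a regularization under which both conclusions of [20] hold for systems. Two technical proofs are deferred to the appendices.

## 2. A general formulation of SINDy-type surrogates

### 2.1. Test forms

Throughout, $N\ge2$, and the data are a solution of
$$\dot x=f(x),\qquad x(a)=\eta\in\mathbb R^N,\qquad t\in[a,b].\tag{2.1}$$
As in [20], $\mathbb P_J$ is the space of real polynomials of degree at most $J$ in each variable. Its dimension is $M=(J+1)^N$.

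**Definition 2.1.** A *test form* for degree $J$ is a continuous, symmetric, positive semidefinite bilinear form $\langle\cdot,\cdot\rangle_J$ on $C([a,b])$. We write $|\cdot|_J$ for its seminorm. A $C^1$ curve $x$ satisfies the *rank condition* if $|p\circ x|_J>0$ for every nonzero $p\in\mathbb P_J$. In that case its *surrogate* $p_J$ and *surrogate solution* $\hat x_J$ are defined by
$$p_{J,i}=\operatorname*{argmin}_{p\in\mathbb P_J}|\dot x_i-p\circ x|_J,\qquad \dot{\hat x}_J=p_J(\hat x_J),\quad \hat x_J(a)=x(a).$$

Weak-SINDy with orthonormal test functions corresponds to $\langle u,v\rangle_J=\langle\mathcal P_Ku,\mathcal P_Kv\rangle_{L^2}$, where $\mathcal P_K$ projects onto their span. The rank condition is then the full column rank assumption of [20]. We allow $K=\infty$, meaning that $\mathcal P_K$ is the identity. The original SINDy method corresponds to $\sum_ku(t_k)v(t_k)$.

**Definition 2.2.** A test form is *admissible* if it is positive definite on the polynomials in $t$ of degree less than $M$, and the monic polynomial $\pi$ of degree $M$ orthogonal to them satisfies $\pi(a)\ne0$.

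Both test bases used in [20] are admissible whenever there are at least as many equations as unknowns.

**Proposition 2.3.** *The following give admissible forms:*

1. *Legendre polynomials up to degree $K$, where $M-1\le K\le\infty$;*
2. *Fourier modes up to frequency $K$, where $2K+1\ge M$;*
3. *SINDy with more than $M$ distinct sampling times in $[a,b]$.*

The proof is in Appendix A.

**Lemma 2.4.** *Fix $J$. The curves that satisfy the rank condition, and for which $\hat x_J$ exists on $[a,b]$, form an open subset of $C^1([a,b];\mathbb R^N)$. On this set, $p_J$ and $\hat x_J\in C([a,b];\mathbb R^N)$ depend continuously on $x$.*

*Proof.* The normal equations depend continuously on $x$, and their matrix is invertible under the rank condition. The rest is continuous dependence for ODEs. ∎

### 2.2. The surrogate dynamics of a system

We use the following simultaneous approximation theorem from [2].

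**Lemma 2.5.** *Let $g\in C^m(\mathbb R^N)$ and let $X$ be a compact box. There are a constant $C$ and polynomials $g_J\in\mathbb P_J$, $J\ge m$, with $\|g-g_J\|_{C^k(X)}\le CJ^{k-m}$ for $0\le k\le m$.*

**Proposition 2.6.** *Let $f\in C^m$ with $m\ge1$, and let $X$ be a compact box with nonempty interior that contains the trajectory.*

1. *There is no $C$ such that $\|p\circ x\|_{L^2([a,b])}\le C\|p\|_{L^2(X)}$ for all polynomials $p$.*
2. *For orthonormal test functions, $\min_{p\in\mathbb P_J}|\dot x_i-p\circ x|_J\le CJ^{-m}$.*

*Proof.* A $C^1$ curve has measure zero in $\mathbb R^N$. Hence continuous functions equal to $1$ on it can have arbitrarily small $L^2(X)$ norm. Uniform approximation by polynomials gives the first claim. The second follows from Bessel's inequality and Lemma 2.5. ∎

Thus the composition operator hypothesis of [20] fails for systems. Nevertheless, for smooth $f$ the fitted residual decays faster than every power of $J$. When $K=\infty$, this residual is the full consistency error $\|f_i\circ x-p_{J,i}\circ x\|_{L^2}$. The divergence proved below occurs in spite of this decay.

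## 3. Analysis of weak-SINDy solutions for ODE systems

In this section an admissible form is fixed for each $J$. For example, the number of Legendre or Fourier test functions may be any function of $J$ that is at least $M$.

### 3.1. Surrogates near a hypersurface

Write $x=(z,y)\in\mathbb R^{N-1}\times\mathbb R$, and let $\mathbf e$ be the unit vector in the $y$ direction. For $C^2$ functions $q$ and $Q$, with values in $\mathbb R^{N-1}$ and $\mathbb R$ respectively, define
$$F_{q,Q}=\Big(q,\ -\frac{q\cdot\nabla_zQ}{\partial_yQ}\Big)\qquad\text{on }\{\partial_yQ\ne0\}.$$
Along solutions of this field, $Q$ is constant and $\partial_yQ$ keeps its sign. Let $x[q,Q]$ be the solution that starts from $\eta$ at time $a$.

**Notation.** Fix integers $J\ge d\ge2$. Let $\Omega_J$ be the set of pairs $(q,Q)\in\mathbb P_d^{N-1}\times\{Q\in\mathbb P_J:Q(\eta)=0\}$ such that $\partial_yQ(\eta)>0$ and $x[q,Q]$ exists on $[a,b]$. Put
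$$\mathbb H_J=\{P\in\mathbb P_J:\partial_yP(\eta)=0\},\qquad S_J=(z_1-\eta_1)^{J+1}.$$
For every $(q,Q)\in\Omega_J$ we have $\mathbb P_J=\mathbb H_J\oplus\mathbb RQ$.

**Definition 3.1.** A pair $(q,Q)\in\Omega_J$, with trajectory $x=(z,y)=x[q,Q]$, is *nondegenerate* if the following conditions hold.

- (N1) $|(P+wS_J)\circ x|_J>0$ for every nonzero $(P,w)\in\mathbb H_J\times\mathbb R$.
- (N2) The minimizer $(P,w)\in\mathbb H_J\times\mathbb R$ of $|\dot y-(P+wS_J)\circ x|_J$ satisfies $w\ne0$ and $P(\eta)\ne\dot y(a)$.

**Lemma 3.2.** *The set $\Omega_J$ is open and connected. There is a real-analytic function $\Phi_J\not\equiv0$ on $\Omega_J$ such that $(q,Q)$ is nondegenerate exactly when $\Phi_J(q,Q)\ne0$.*

The proof is in Appendix B. We now perturb $Q$ by a term that is just outside the library.

**Lemma 3.3.** *Let $(q,Q)\in\Omega_J$ be nondegenerate, with $(P,w)$ as in (N2). For small $\kappa\ne0$, the curve $x_\kappa=x[q,Q-\kappa S_J]$ satisfies the rank condition for degree $J$. Its surrogate is*
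$$\Big(q,\ P_\kappa+\frac{w_\kappa}{\kappa}Q\Big),\qquad\text{where }(P_\kappa,w_\kappa)\to(P,w)\text{ as }\kappa\to0.\tag{3.1}$$

*Proof.* We have $x_\kappa\to x[q,Q]$ in $C^1$, and $Q\circ x_\kappa=\kappa\,S_J\circ x_\kappa$. Every element of $\mathbb P_J$ is uniquely of the form $P'+w'Q/\kappa$ with $(P',w')\in\mathbb H_J\times\mathbb R$, and
$$(P'+w'Q/\kappa)\circ x_\kappa=(P'+w'S_J)\circ x_\kappa.$$
In the unknowns $(P',w')$, the normal equations for the last component converge to those of (N2), which are nonsingular by (N1). This gives the rank condition and the last component of (3.1). The other components are fitted exactly by $q$, because $d\le J$. ∎

### 3.2. The solution of the surrogate

**Definition 3.4.** A pair $(q,Q)$ is *bistable* if there are numbers $r^-<0<r^+$ with the following properties.

- The zeros of $s\mapsto Q(\eta+s\mathbf e)$ in $[r^-,r^+]$ are $r^-$, $0$ and $r^+$.
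- The derivative of this function is positive at $0$ and negative at $r^\pm$.
- The solutions $\xi^\pm$ of $F_{q,Q}$ with $\xi^\pm(a)=\eta+r^\pm\mathbf e$ exist on $[a,b]$.

**Proposition 3.5.** *Let $(q,Q)\in\Omega_J$ be nondegenerate and bistable, and let $\kappa\to0$ with the sign of $w$. For small $\kappa$, the surrogate solution $\hat x$ of $x_\kappa$ exists on $[a,b]$. For one choice of sign, $\hat x\to\xi^\pm$ uniformly on compact subsets of $(a,b]$, and*
$$\limsup_{\kappa\to0}\|\hat x-\xi^\pm\|_{L^\infty([a,b])}\le|r^\pm|.$$

*Proof.* Put $\Lambda=w_\kappa/\kappa$, so that $\Lambda\to+\infty$. Write $\hat x=(\hat z,\hat y)$ and $u=Q\circ\hat x$. By (3.1),
$$\dot u=\Lambda\,\partial_yQ(\hat x)\,u+\beta_\kappa(\hat x),\qquad u(a)=0,\qquad \beta_\kappa=q\cdot\nabla_zQ+P_\kappa\,\partial_yQ.\tag{3.2}$$
The polynomials $\beta_\kappa$ converge to a polynomial $\beta$. By (N2),
$$\beta(\eta)=\partial_yQ(\eta)\,\big(P(\eta)-\dot y(a)\big)\ne0.$$
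We treat the case $\beta(\eta)>0$. The other case is symmetric and leads to $\xi^-$. Translate so that $\eta=0$.

*Departure.* Fix a small $\delta>0$. There are $c,\delta'>0$ such that, for $|z|\le\delta'$ and small $\kappa$,
$$\begin{aligned}
&\partial_yQ\ge c\ \text{ and }\ \beta_\kappa\ge c&&\text{if }|y|\le\delta,\\
&Q\le-c&&\text{if }y=-\delta,\\
&Q\ge c&&\text{if }\delta\le y\le r^+-\delta.
\end{aligned}$$
In the first region, (3.2) gives $u\ge0$ and $\dot u\ge c\Lambda u+c$. Hence $u\ge(e^{c\Lambda(t-a)}-1)/\Lambda$, and the solution leaves the region within time $O(\Lambda^{-1}\log\Lambda)$. It cannot leave through $|z|=\delta'$, because $\dot{\hat z}$ is bounded. It cannot leave through $y=-\delta$, because $u\ge0$. It therefore enters the third region, where $\dot{\hat y}\ge c\Lambda/2$, and reaches $y=r^+-\delta$ after a further time $O(\Lambda^{-1})$. Throughout, $\hat z=o(1)$.

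Since $\delta$ is arbitrary, there are times $t_\kappa\to a$ such that $\hat x(t_\kappa)\to\xi^+(a)$ and such that, on $[a,t_\kappa]$, the solution stays within $o(1)$ of the segment from $\eta$ to $\xi^+(a)$.

*Tracking.* Write $\xi^+=(z^+,y^+)$. There are $\delta_0,c_0>0$ such that $\partial_yQ(x)\le-c_0$ whenever $|x-\xi^+(t)|\le\delta_0$ for some $t\in[a,b]$. Suppose that $|\hat x-\xi^+|\le\delta_0$ on $[t_\kappa,t]$. On this interval, (3.2) gives
$$|u|\le|u(t_\kappa)|+C/\Lambda=o(1).$$
Since $Q\circ\xi^+=0$, the mean value theorem gives $|\hat y-y^+|\le C(|u|+|\hat z-z^+|)$. Consequently
$$|\dot{\hat z}-\dot z^+|=|q(\hat x)-q(\xi^+)|\le C\big(|u|+|\hat z-z^+|\big).$$
Grönwall's inequality yields $\hat x-\xi^+=o(1)$, uniformly in $t$. For small $\kappa$ the distance therefore never reaches $\delta_0$, and the estimate holds on all of $[t_\kappa,b]$. ∎

### 3.3. Divergence at every large degree

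**Definition 3.6.** A *fork of radius $r$* consists of three smooth, embedded, pairwise disjoint curves $x_0,\gamma^+,\gamma^-:[a,b]\to\mathbb R^N$, starting from $\eta$, $\eta+r\mathbf e$ and $\eta-r\mathbf e$. We require that their velocities are never parallel to $\mathbf e$, and that they meet the segment $\Sigma=\{\eta+s\mathbf e:|s|\le r\}$ only at $t=a$.

**Lemma 3.7.** *For every fork there is a smooth bistable pair $(q^\circ,Q^\circ)$ with $x[q^\circ,Q^\circ]=x_0$ and $\xi^\pm=\gamma^\pm$.*

*Proof.* Since the curves are embedded and disjoint, the $z$-components of their velocities extend to a smooth map $q^\circ$. We need a function $Q^\circ$ with three properties:

- it vanishes on the three curves;
- its $y$-derivative is positive on $x_0$ and negative on $\gamma^\pm$;
- it has the sign of $s$ at $\eta+s\mathbf e$ for $0<|s|<r$.

Near a point of one of the curves, some coordinate $z_i$ is a parameter, so that $y=\phi(z_i)$ on the curve. The function $y-\phi(z_i)$ for $x_0$, or its negative for $\gamma^\pm$, has the three properties locally. Near any other point of $\Sigma$, use the constant $1$ or $-1$. A partition of unity preserves the properties, because the local functions vanish on the curves.

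Differentiating $Q^\circ=0$ along each curve shows that the curve is a solution of $F_{q^\circ,Q^\circ}$. ∎

**Proposition 3.8.** *Let a fork of radius $r$, an integer $m\ge1$ and $\varepsilon>0$ be given. There are a real-analytic curve $x$, with $x(a)=\eta$ and $\|x-x_0\|_{C^m}<\varepsilon$, and an integer $d$ with the following property. For every $J\ge d$, the rank condition holds, $\hat x_J$ exists on $[a,b]$, and, for a sign depending on $J$,*
$$|\hat x_J-\gamma^\pm|<r+\varepsilon\ \text{ on }[a,b],\qquad |\hat x_J-\gamma^\pm|<\varepsilon\ \text{ on }[a+1/J,\,b].\tag{3.3}$$

*Proof.* Let $X$ be a closed cube centered at the origin whose interior contains the fork and $\Sigma$. Take $(q^\circ,Q^\circ)$ from Lemma 3.7. Let $\mathcal V$ be an open ball about $q^\circ$ in $C^{m+2}(X)^{N-1}$, and let $\mathcal U$ be an open ball about $Q^\circ$ in $\{Q\in C^{m+2}(X):Q(\eta)=0\}$. Simple zeros persist and solutions depend continuously on the field. We may therefore take these balls so small that every $(q,Q)\in\mathcal V\times\mathcal U$ is bistable, with all three solutions in the interior of $X$ and
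$$\|x[q,Q]-x_0\|_{C^m}<\varepsilon,\qquad\|\xi^\pm-\gamma^\pm\|_{L^\infty}<\varepsilon/3.$$
In particular, $|r^\pm|<r+\varepsilon/3$.

*Choice of $q$.* Put $\mathcal U_J=\mathcal U\cap\mathbb P_J$. Choose $d\ge2$ so that $\mathcal U_d$ and $\mathcal V_d=\mathcal V\cap\mathbb P_d^{N-1}$ are nonempty. For $J\ge d$, the set $\mathcal V_d\times\mathcal U_J$ is open in $\Omega_J$. By Lemma 3.2, the $q\in\mathcal V_d$ for which $\Phi_J(q,\cdot)$ vanishes identically on $\mathcal U_J$ form a closed, nowhere dense set. By Baire's theorem we can fix $q$ outside all of these sets. Since $\mathcal U_J$ is convex and $\Phi_J$ is analytic, the $Q$ for which $(q,Q)$ is nondegenerate are then dense in $\mathcal U_J$, for every $J\ge d$.

*Choice of $Q$.* Let $\mathcal A$ be the Banach space of power series $Q=\sum Q_\alpha x^\alpha$ with $Q(\eta)=0$ and finite norm $\sum|Q_\alpha|R^{|\alpha|}$, where $R$ exceeds the side length of $X$. It embeds continuously in $C^{m+2}(X)$. We construct closed balls $\mathcal B_d\supset\mathcal B_{d+1}\supset\cdots$ in $\mathcal A$, contained in $\mathcal U$, with the center of $\mathcal B_J$ in $\mathbb P_J$.

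Take for $\mathcal B_d$ a small ball about a point of $\mathcal U_d$. Given $\mathcal B_J$, choose $Q_J\in\mathbb P_J$ in its interior with $(q,Q_J)$ nondegenerate. By Lemma 3.3 and Proposition 3.5, there is a small $\kappa$ with two properties:

- the polynomial $Q_J-\kappa S_J\in\mathbb P_{J+1}$ is interior to $\mathcal B_J$;
- its trajectory satisfies the rank condition and (3.3) for degree $J$.

By Lemma 2.4, the second property holds for $x[q,Q]$ for every $Q$ in some closed ball $\mathcal B_{J+1}\subset\mathcal B_J$ centered at $Q_J-\kappa S_J$. We take its radius less than $2^{-J}$.

Let $Q$ be the common point of these balls. The curve $x=x[q,Q]$ solves an analytic ODE and has the required properties. ∎

We now pass from curves to systems. Let $\mathcal F$ be the set of smooth vector fields on $\mathbb R^N$ for which the solution of (2.1) exists on $[a,b]$ and is injective. We use the topology of locally uniform convergence of all derivatives. An injective trajectory is an embedding, so $\mathcal F$ is open in a Fréchet space. A property is *generic* if it holds on a countable intersection of dense open sets.

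**Theorem 3.9.** *Fix any sequence of admissible test forms.*

1. *Let $N\ge3$, let $\gamma:[a,b]\to\mathbb R^N$ be any continuous path with $\gamma(a)=\eta$, and let $\varepsilon>0$. For a dense set of $f\in\mathcal F$, the trajectory is real-analytic and, for **all** sufficiently large $J$, the rank condition holds and*
$$\|\hat x_J-\gamma\|_{L^\infty([a,b])}<\varepsilon.$$
2. *Let $N\ge3$. For generic $f\in\mathcal F$, **every** continuous path starting from $\eta$ is the uniform limit of a subsequence of the surrogate solutions. The rank condition holds along the subsequence.*
3. *Let $N=2$, and let $\mathcal F_1\subset\mathcal F$ be the open set on which $f_1$ does not vanish along the trajectory. For every $r>0$, there is a dense set of $f\in\mathcal F_1$ such that, for all sufficiently large $J$, the rank condition holds and $|\hat x_J-x|>r$ on $[a+1/J,b]$. For generic $f\in\mathcal F_1$, a subsequence of the surrogate solutions tends to infinity at every $t\in(a,b]$.*

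*Proof.* Let $f_*\in\mathcal F$ have trajectory $x_*$. Let $x$ be a smooth curve from $\eta$ that is $C^{m+1}$-close to $x_*$. A tubular neighborhood gives a smooth map $\Theta$, supported in a fixed compact set, with
$$\Theta\circ x_*=x-x_*,\qquad\|\Theta\|_{C^{m+1}}\le C\|x-x_*\|_{C^{m+1}}.$$
The push-forward of $f_*$ by the diffeomorphism $\mathrm{id}+\Theta$ is locally $C^m$-close to $f_*$, and its trajectory is $x$. To prove density it is therefore enough to approximate $x_*$ by suitable curves.

For the first assertion, put $x_0=x_*+(t-a)v$. The $z$-component of $\dot x_*$ traces a null set in $\mathbb R^{N-1}$, since $N\ge3$. Thus, for arbitrarily small $v$, the curve $x_0$ is embedded and its velocity is never parallel to $\mathbf e$. For small $r<\varepsilon/4$, it meets $\Sigma$ only at $t=a$.

Approximate $\gamma\pm r\mathbf e$ to within $\varepsilon/4$ by smooth curves $\gamma^\pm$ with the same initial points. General position makes $(x_0,\gamma^+,\gamma^-)$ a fork: unwanted intersections can be removed because $1+1<N$, and zeros of the $z$-velocity because $1<N-1$. Proposition 3.8, applied with order $m+1$ and an arbitrarily small tolerance below $\varepsilon/4$, proves the assertion.

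For the second assertion, let $(\gamma_l)$ be a dense sequence of continuous paths from $\eta$. Let $\mathcal O_{l,k}$ consist of those $f$ for which some $J\ge k$ satisfies the rank condition and $\|\hat x_J-\gamma_l\|_{L^\infty}<1/k$. This set is open by Lemma 2.4 and dense by the first assertion. Every $f\in\bigcap_{l,k}\mathcal O_{l,k}$ has the stated property.

For the third assertion, $x_*$ is a graph over the first coordinate. Hence $x_*$ and $x_*\pm(r+1)\mathbf e$ form a fork, and Proposition 3.8 gives density. The generic statement follows as before, taking $r=k$. ∎

**Remark 3.10 (More test functions).** If the construction is carried out with $K=\infty$, then (3.3) also holds for any complete orthonormal system and all $K\ge K_0(J)$. Indeed, the normal equations converge as $K\to\infty$. Increasing $K$ after seeing the data therefore does not remove the divergence.

**Remark 3.11 (Thresholding).** Suppose $\eta\ne0$. In the proof of Proposition 3.8 we may choose $Q_J$ with no vanishing monomial coefficient. We may then take $\kappa$ and $\mathcal B_{J+1}$ so small that every coefficient of $p_{J,N}$ exceeds $1$ in modulus. The other components of $p_J$ equal the fixed polynomial map $q$. Sequentially thresholded least squares [4] then returns these same surrogates for every threshold that is smaller than $1$ and smaller than the moduli of the nonzero coefficients of $q$.

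## 4. An explicit example

The fields of Section 3 come from a limiting construction. We now show divergence for the elementary system
$$\dot x_1=1,\qquad\dot x_2=e^{x_2},\qquad x(0)=0,\qquad t\in[0,b],\quad0<b<1.\tag{4.1}$$
For $b=2/3$ this is, up to affine changes of variables, the test problem $\dot x=e^{-2x}$ of [20, Section 5.1], with time reversed and included as a state.

**Notation.** Put $n=J+1$, so that $M=n^2$. We use the variable $s=x_2(t)=-\log(1-t)\in[0,\ell]$, where $\ell=-\log(1-b)$, and write $D=d/ds$. Along the trajectory the library spans
$$V=\operatorname{span}\{s^ke^{-js}:0\le j,k\le J\}.$$
The second component of the surrogate and its residual have the form
$$p(x_1,y)=\sum_{j=0}^JA_j(y)(1-x_1)^j,\qquad R(s)=e^s-\sum_{j=0}^JA_j(s)e^{-js},\qquad\deg A_j\le J.$$

By Rolle's theorem, applying $D-\mu$ with $\mu$ real lowers the number of zeros in an interval by at most one. In particular, a nonzero element of $V$ has at most $M-1$ real zeros, and $R$ has at most $M$.

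### 4.1. The residual

For $\mu,\sigma\in\mathbb R^k$, define
$$I(\mu;\sigma)=\int_{U(k)}\exp\Big(\sum_{i,l}\mu_i|U_{il}|^2\sigma_l\Big)\,dU,$$
where $dU$ is Haar probability measure on the unitary group. The Harish-Chandra–Itzykson–Zuber formula [13, 15] states that
$$\det[e^{\mu_i\sigma_l}]=\frac{\Delta(\mu)\Delta(\sigma)}{\prod_{j<k}j!}\,I(\mu;\sigma),\qquad\Delta(\mu)=\prod_{i<j}(\mu_j-\mu_i).$$
The function $I$ is symmetric in the entries of $\mu$. Since the matrix $(|U_{il}|^2)$ is doubly stochastic,
$$\partial_{\sigma_l}\log I\in[\min\mu,\max\mu],\qquad\partial_{\mu_i}\log I\in[\min\sigma,\max\sigma].\tag{4.2}$$

**Lemma 4.1.** *Let $\mu=(\mu_0,\dots,\mu_k)$ and $\sigma=(s_1,\dots,s_k)$ be real, and let $\mu^{(i)}$ be $\mu$ with its $i$-th entry removed. The function*
$$\Psi(s)=\frac1{k!}\,I(\mu;\sigma,s)\prod_{l=1}^k(s-s_l)$$
*satisfies $\prod_{j\ne i}(D-\mu_j)\Psi=I(\mu^{(i)};\sigma)e^{\mu_is}$ for each $i$. In particular, $\prod_j(D-\mu_j)\Psi=0$.*

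*Proof.* Suppose first that the exponents are distinct and that the nodes are distinct. Expand the determinant with nodes $(\sigma,s)$ along its last column, and apply the formula above to the determinant and to each minor. This gives
$$\Psi(s)=\sum_i\frac{I(\mu^{(i)};\sigma)}{\prod_{j\ne i}(\mu_i-\mu_j)}\,e^{\mu_is},$$
which implies the claim. The general case follows by continuity. ∎

In the rest of this section the test functions are Legendre polynomials, and either $K=M-1$ or $K_0(J)\le K\le\infty$, with $K_0(J)$ as in the next proof.

**Lemma 4.2.** *For large $J$, the rank condition holds and $R$ has zeros $s_1<\dots<s_M$ in $(0,\ell)$, with $s_1>1/(30M^3)$. Moreover,*
$$R(s)=\frac{(n!)^n}{M!}\,E(s)\prod_{l=1}^M(s-s_l),\qquad e^{-2n\ell}\le E\le e^{2n\ell}\ \text{ on }[0,\ell].\tag{4.3}$$

*Proof.* Let $\mathcal T=\operatorname{span}\{e^{-ks}:0\le k<M\}$ if $K=M-1$, and let $\mathcal T=V$ if $K=\infty$. In both cases $\mathcal T$ is the solution space of a constant-coefficient equation of order $M$ with exponents in $[-M,0]$. Lemma 4.1 gives an element of $\mathcal T$ with any prescribed set of fewer than $M$ sign changes and no other zeros. Hence a nonzero analytic function orthogonal to $\mathcal T$ for the measure $dt=e^{-s}ds$ has at least $M$ sign changes in $(0,\ell)$.

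No nonzero element of $V$ has that many, so the rank condition holds. The residual is orthogonal to $\mathcal T$; for $K=M-1$ this is because the linear system is square. Thus $R$ has $M$ sign changes $\sigma=(s_1,\dots,s_M)$.

*The formula for $R$.* Let $\mu$ consist of $\mu_0=1$, followed by $n$ copies of each of $0,-1,\dots,-J$. The coefficient of $e^s$ in $\Psi$ is $I(\mu^{(0)};\sigma)/(n!)^n$. An element of $V$ with $M$ zeros vanishes, so
$$R=\frac{(n!)^n}{I(\mu^{(0)};\sigma)}\,\Psi.\tag{4.4}$$
This is (4.3) with $E(s)=I(\mu;\sigma,s)/I(\mu^{(0)};\sigma)$. By (4.2), $|(\log E)'|\le J$.

By unitary invariance, $I(\mu;\sigma,0)$ is the average of $I(\nu;\sigma)$, where $\nu$ is the spectrum of the $M\times M$ corner of $U^*\operatorname{diag}(\mu)U$. Interlacing gives $\mu_i\le\nu_i\le\mu_{i-1}$, so $\sum_{i\ge1}(\nu_i-\mu_i)\le n$. Now (4.2) gives $1\le E(0)\le e^{n\ell}$, and the bounds in (4.3) follow.

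*The first zero.* Put $W=\prod_{l\ge2}(s-s_l)$. Test $R$ against the element of $\mathcal T$ that Lemma 4.1 associates with $s_2,\dots,s_M$. This yields
$$\int_0^\ell(s-s_1)\,W^2\omega\,ds=0,\qquad\omega>0,\quad|(\log\omega)'|\le2M.$$
Thus $s_1$ is the mean of the probability measure proportional to $W^2\omega\,ds$. On $[0,1/M]$, the weight $\omega$ varies by a factor of at most $e^2$, and expansion in Legendre polynomials gives $W^2\le M^3\int_0^{1/M}W^2$. The interval $[0,1/(2e^2M^3)]$ therefore has probability at most $1/2$. Hence $s_1\ge1/(4e^2M^3)>1/(30M^3)$.

Finally, as $K\to\infty$ the normal equations converge to those for $K=\infty$. The rank condition, the $M$ sign changes and the strict bound on $s_1$ therefore persist for $K\ge K_0(J)$. The proof of (4.3) and (4.4) used only the existence of the $M$ zeros. ∎

### 4.2. Blow-up of the surrogate solution

**Lemma 4.3.** *For large odd $J$, all $x_1\in[0,b]$ and all $y\in\mathbb R$,*
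$$\partial_yp(x_1,y)\ge\Lambda_J(1+y^2),\qquad\Lambda_J=\frac{(2^J/n)^ne^{-J\ell}}{20M^2}.$$

*Proof.* Keep the exponents $\mu$ of (4.4). Fix $j$, and let $c_j$ be the coefficient of $y^J$ in $A_j$. The polynomial
$$\Pi_j=\prod_{\mu_i\ne-j}\Big(1-\frac D{\mu_i+j}\Big)A_j$$
has the same coefficient of degree $J$. Since $n$ is even,
$$\prod_{\mu_i\ne-j}(D-\mu_i)\,R=(j+1)\big(j!\,(J-j)!\big)^ne^{-js}\,\Pi_j(s).\tag{4.5}$$

Apply $(D+j)^J$ to (4.5), and use (4.4) and Lemma 4.1. For an index $i$ with $\mu_i=-j$, we obtain
$$c_j=\frac{n^n}{(j+1)\,J!}\binom Jj^n\,\frac{I(\mu^{(i)};\sigma)}{I(\mu^{(0)};\sigma)}\ge\binom Jj^n.$$
The last quotient is at least $1$ by (4.2), because $\mu^{(i)}$ is obtained from $\mu^{(0)}$ by raising one entry from $-j$ to $1$.

The operator in (4.5) has order $M+1-n$. By Rolle's theorem, all $J$ zeros of $\Pi_j$ lie in $[0,\ell]$, and so do the $J-1$ zeros of $\Pi_j'$. Since $J-1$ is even,
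$$\Pi_j'(y)\ge Jc_j\big(\operatorname{dist}(y,[0,\ell])^{J-1}-\ell^{J-1}\big)\qquad(y\in\mathbb R).\tag{4.6}$$

To pass from $\Pi_j$ back to $A_j$, let $\tau$ be a standard exponential random variable. For a polynomial $g$ and real $\theta$, Taylor's formula gives $\mathbb E\,g(y+\theta\tau)=(1-\theta D)^{-1}g(y)$. With independent copies $\tau_i$, it follows that
$$A_j'(y)=\mathbb E\,\Pi_j'(y+T_j),\qquad T_j=\sum_{\mu_i\ne-j}\frac{\tau_i}{\mu_i+j}.$$
We have $\mathbb E|T_j|\le M$. Also, $n$ of the summands share a coefficient equal to $1$ or $-1$. The density of $T_j$ is therefore at most the maximum of the Gamma$(n)$ density, which is at most $(2\pi J)^{-1/2}$.

Put $\varrho=\ell+2$ if $|y|\le8M$, and $\varrho=|y|/2$ otherwise. For large $J$, the event $\operatorname{dist}(y+T_j,[0,\ell])\ge\varrho$ has probability at least $1/2$. This follows from the density bound in the first case and from Markov's inequality in the second. By (4.6), for large $J$,
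$$A_j'(y)\ge Jc_j\big(\tfrac12\varrho^{J-1}-\ell^{J-1}\big)\ge c_j\varrho^2\ge\frac{c_j(1+y^2)}{20M^2}.$$
Every term of $\partial_yp=\sum_jA_j'(y)(1-x_1)^j$ is thus positive. Keep one term with $\binom Jj\ge2^J/n$, and use $1-x_1\ge e^{-\ell}$. ∎

**Theorem 4.4.** *Apply weak-SINDy to (4.1) with Legendre test functions, where $K=M-1$ or $K_0(J)\le K\le\infty$. For every sufficiently large odd $J$, the rank condition holds and*
$$\|f\circ x-p_J\circ x\|_{L^\infty([0,b])}\le\Big(\frac{2\ell}{J+1}\Big)^{(J+1)^2}.$$
*Nevertheless, the second component of $\hat x_J$ tends to $-\infty$ at a time no later than $2^{-J^2+CJ\log J}$. The constant $C$ depends only on $b$.*

*Proof.* The first equation is recovered exactly. The number $M!/(n!)^n$ is the largest of at most $(M+1)^n$ multinomial coefficients whose sum is $n^M$. Hence
$$n^{-M}\le(n!)^n/M!\le(M+1)^nn^{-M}.$$
Together with (4.3), this proves the residual bound. Since $M$ is even, it also gives
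$$R(s)\ge\rho:=n^{-M}e^{-2n\ell}(60M^3)^{-M}\qquad\text{for }0\le s\le1/(60M^3).$$

The error $v=x_2-\hat x_{J,2}$ satisfies $v(0)=0$ and $\dot v=R(s)+p(t,s)-p(t,s-v)$. While $s$ is in the range above, $v\ge0$, and Lemma 4.3 gives
$$\dot v\ge\rho+\Lambda_J\big(v+v^3/12\big).$$
This inequality forces $v\to+\infty$ by the time
$$\int_0^\infty\frac{dv}{\rho+\Lambda_J(v+v^3/12)}\le\frac{\log(1+\Lambda_J/\rho)+6}{\Lambda_J}\le2^{-J^2+CJ\log J}.$$
For large $J$, this occurs before $s$ reaches $1/(60M^3)$. ∎

## 5. Convergence of regularized surrogates

Both failures come from uncontrolled derivatives transverse to the trajectory. The solver in [20, Section 2.3] allows a penalty in an arbitrary norm, although the error analysis there sets the penalty to zero. A standard regularization argument shows that a norm controlling derivatives restores convergence.

Let $X$ be a compact box containing the trajectory in its interior, and use Legendre test functions. Let $p_i$ be any minimizer over $\mathbb P_J$ of
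$$\|\mathcal P_K(\dot x_i-p\circ x)\|_{L^2([a,b])}+\lambda\|p\|_{C^m(X)}.\tag{5.1}$$
Put $p=(p_1,\dots,p_N)$, and let $\hat x$ be the solution of $\dot{\hat x}=p(\hat x)$ starting from $\eta$.

**Theorem 5.1.** *Let $f\in C^m(\mathbb R^N;\mathbb R^N)$ with $m\ge1$. There are constants $c,C>0$, independent of $J$, $K$ and $\lambda$, with the following property. If $J\ge m$, $\lambda\ge J^{-m}$ and $\lambda+K^{-m}\le c$, then $\hat x$ exists on $[a,b]$ and*
$$\|f\circ x-p\circ x\|_{L^2([a,b])}+\|x-\hat x\|_{L^\infty([a,b])}\le C(\lambda+K^{-m}).$$
*In particular, $\lambda=J^{-m}$ and $K\ge J$ give the rate $J^{-m}$, with no rank condition.*

*Proof.* By Lemma 2.5, the minimum of (5.1) is at most $CJ^{-m}+C\lambda\le2C\lambda$. Writing $\rho_i=\dot x_i-p_i\circ x$ and renaming the constant, we obtain
$$\|\mathcal P_K\rho_i\|_{L^2}\le C\lambda,\qquad\|p_i\|_{C^m(X)}\le C.$$
Since $x\in C^{m+1}$, the second bound gives $\|\rho_i\|_{H^m([a,b])}\le C$. The Legendre estimate $\|u-\mathcal P_Ku\|_{L^2}\le CK^{-m}\|u\|_{H^m}$ of [5, Theorem 2.3] now yields $\|\rho_i\|_{L^2}\le C(\lambda+K^{-m})$.

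The Lipschitz constant of $p$ on $X$ is bounded independently of the parameters. Grönwall's inequality therefore gives the solution estimate as long as $\hat x$ remains in $X$. If $c$ is small, this estimate prevents $\hat x$ from reaching $\partial X$. ∎

**Remark 5.2.** Some lower bound on $\lambda$ is necessary. For the curves of Proposition 3.8 and fixed $J$, the penalized minimizers converge to the least squares surrogate as $\lambda\to0$, whatever the norm. Hence (3.3) persists for $0\le\lambda\le\lambda_0(J)$.

## 6. Conclusions

For systems, convergence of the weak-SINDy dynamics along a trajectory does not imply convergence of the surrogate solutions on any time interval. In dimension at least three, the surrogates of all large degrees can be made to follow an arbitrary path, and for generic systems they accumulate on every path. Increasing the degree, adding test functions and thresholding small coefficients do not remove this behavior. A penalty on derivatives does.

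The negative results concern exact arithmetic and do not affect the scalar analysis of [20]. Genericity in Theorem 3.9 is in the sense of Baire, and we have not determined whether divergence also holds almost surely for natural random fields. Nor have we determined whether the usual $\ell^1$ penalty on monomial coefficients can be tuned to give convergence for every smooth system.

## Appendix A. Proof of Proposition 2.3

In the Legendre case, $\langle u,v\rangle_J=\langle u,v\rangle_{L^2}$ whenever $v$ is a polynomial of degree less than $M$. Thus $\pi$ is a Legendre polynomial. In the SINDy case, $\pi$ is an orthogonal polynomial for a positive measure with more than $M$ support points. In both cases definiteness is clear, and the zeros of $\pi$ lie in $(a,b)$.

For the Fourier case, rescale to $[0,1]$ and use the Bernoulli polynomials $B_j$. For $j\ge1$ they have mean zero, and their $k$-th Fourier coefficient is $-j!/(2\pi\mathrm ik)^j$ for $k\ne0$. Hence the $k$-th coefficient of a polynomial of degree less than $M$ is $g(1/k)$, where $\deg g\le M-1\le2K$ and $g(0)=0$. If all coefficients with $|k|\le K$ vanish, then $g$ has $2K+1$ zeros and the polynomial is zero. This proves definiteness.

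The form is invariant under $t\mapsto1-t$, and the monic orthogonal polynomial $\pi$ has mean zero. It is therefore a combination of the $B_j$ with $j\ge1$ and $j\equiv M\pmod2$. Put $u_k=k^{-2}$.

If $M$ is odd, the Fourier coefficients of $\pi$ are proportional to $k^{-1}g(u_k)$. Here $g$ is an orthogonal polynomial of degree $(M-1)/2\le K$ for the measure $\sum_{k=1}^Ku_k\delta_{u_k}$. Its zeros lie in $[u_K,1]$, so $g(0)\ne0$. Thus $B_1$ occurs in $\pi$. All other odd Bernoulli polynomials vanish at $0$, so $\pi(0)\ne0$.

If $M$ is even, the coefficients are proportional to $u_kg(u_k)$. Now $g$ is an orthogonal polynomial of degree $M/2-1$ for the measure $\sum_{k=1}^Ku_k^2\delta_{u_k}$. Its zeros again lie in $[u_K,1]$, so we may normalize $g(0)=1$, and then $g(u_k)>0$ for $k>K$. Orthogonality to $(g(u)-1)/u$ gives
$$\sum_{k\ge1}u_kg(u_k)=\sum_{k\le K}u_kg(u_k)^2+\sum_{k>K}u_kg(u_k)>0.$$
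The Fourier series converges uniformly, so the left side is a nonzero multiple of $\pi(0)$. ∎

## Appendix B. Proof of Lemma 3.2

Openness follows from continuous dependence. If $(q,Q)\in\Omega_J$, then $(\theta q,Q)\in\Omega_J$ for $0\le\theta\le1$, since the factor $\theta$ only slows the trajectory. The pairs $(0,Q)\in\Omega_J$ form a convex set. Hence $\Omega_J$ is connected.

The map $(q,Q)\mapsto x[q,Q]\in C^1$ is real-analytic. Fix a basis of $\mathbb H_J$, and let $G$ be the determinant of the normal equations in (N2). Condition (N1) says that $G\ne0$. By Cramer's rule, $Gw$ and $G\,(\dot y(a)-P(\eta))$ extend analytically to $\Omega_J$. Let $\Phi_J$ be the product of these three functions. As in the determinant argument of [3], it remains to exhibit one point at which the function is nonzero.

**An auxiliary curve.** Take real numbers $\alpha_1,\dots,\alpha_{N-1}$ that are linearly independent over $\mathbb Q$, and put
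$$h(z)=1+\sum_iz_i^J,\qquad q^*=(\alpha_iz_i)_i,\qquad Q^*=y^Jh(z)-1.$$
Let $\Gamma=(Z,Y)$ be the curve with $Z_i(s)=e^{\alpha_is}$ and $Y=h(Z)^{-1/J}$. It is a solution of $F_{q^*,Q^*}$, and on it $Q^*=0$ and $\partial_yQ^*>0$.

The functions $Z_i$ are algebraically independent. The polynomial $h$ is square-free, because $h-J^{-1}\sum_iz_i\partial_ih=1$. By Eisenstein's criterion, $T^J-h$ is irreducible over $\mathbb R(z)$. Hence $1,Y,\dots,Y^{J-1}$ are linearly independent over $\mathbb R(Z)$.

Suppose that $P=\sum_kP_k(z)y^k\in\mathbb P_J$ and that
$$P\circ\Gamma+c_1Z_1^{J+1}+c_2Y'=0.$$
Substitute $Y^J=1/h(Z)$ and $Y'=-Y\sum_i\alpha_iZ_i^J/h(Z)$, and compare powers of $Y$. We obtain
$$h\,(P_0+c_1z_1^{J+1})=-P_J,\qquad hP_1=c_2\sum_i\alpha_iz_i^J,\qquad P_k=0\quad(1<k<J).$$
Since $h$ has degree $J$ in every variable, both $P_0+c_1z_1^{J+1}$ and $P_1$ are constant. Thus $c_1=0$. Evaluation at $z=0$ gives $P_1=0$, and then $c_2=0$. Finally, $P$ is a multiple of $Q^*$.

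It follows that the spaces
$$V=\mathbb P_J\circ\Gamma,\qquad V+\mathbb RZ_1^{J+1},\qquad V+\mathbb RY',\qquad V+\mathbb RZ_1^{J+1}+\mathbb RY'$$
have dimensions $M-1$, $M$, $M$ and $M+1$. They consist of analytic functions, so there is a point $s_0$ at which none of their Wronskians vanishes. The largest space then has a basis
$$\phi_k(s)=(s-s_0)^k+O\big((s-s_0)^{k+1}\big),\qquad0\le k\le M,$$
in which $\phi_0,\dots,\phi_{M-2}$ span $V$ and $\phi_0,\dots,\phi_{M-1}$ span $V+\mathbb RZ_1^{J+1}$. Write
$$Y'=v+A\phi_{M-1}+B\phi_M,\qquad v\in V.$$
The dimension count gives $B\ne0$. Also $A\ne0$, since otherwise $V+\mathbb RY'$ would contain $\phi_M$ and its Wronskian would vanish at $s_0$.

**Slowing down.** Translate the coordinates so that $\Gamma(s_0)=\eta$. Translations preserve $\mathbb P_d$, $\mathbb P_J$ and $\mathbb P_J+\mathbb Rz_1^{J+1}=\mathbb P_J+\mathbb RS_J$. For $\theta>0$, the translated pair $(\theta q^*,Q^*)$ belongs to $\Omega_J$, and its trajectory is $x(t)=\Gamma(s_0+\theta(t-a))$. As $\theta\to0$,
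$$\phi_k^\theta(t):=\theta^{-k}\phi_k\big(s_0+\theta(t-a)\big)\longrightarrow(t-a)^k\qquad\text{uniformly on }[a,b].$$

The functions $\phi_k^\theta$ with $k\le M-2$ span $\mathbb H_J\circ x$, and those with $k\le M-1$ span $(\mathbb H_J+\mathbb RS_J)\circ x$. By admissibility, their Gram matrix has a nonsingular limit. Thus (N1) holds for small $\theta$.

Modulo $\mathbb H_J\circ x$, we have
$$\dot y=\theta^M\big(A\phi^\theta_{M-1}+\theta B\phi_M^\theta\big).$$
The least squares fit of $\phi_M^\theta$ by the lower $\phi_k^\theta$ has bounded coefficients, and its residual tends uniformly to the polynomial $\pi$ of Definition 2.2. In the fit of $\dot y$, the coefficient of $\phi_{M-1}^\theta$ is therefore $\theta^M(A+O(\theta))$. This is nonzero for small $\theta$, so $w\ne0$. Since $S_J(\eta)=0$, the residual at $a$ is
$$\dot y(a)-P(\eta)=\theta^{M+1}B\,\big(\pi(a)+o(1)\big)\ne0.$$
Hence (N2) holds for small $\theta$, and $\Phi_J\not\equiv0$. ∎
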